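# THE APPROXIMATE REGENERATIVE BLOCK BOOTSTRAP: A SHORT PROOF OF A CORRECTED SECOND ORDER THEOREM

Claude

*Autonomous unpublished manuscript*

*Key words:* Markov chains, bootstrap, Nummelin splitting, renewal equation, Edgeworth expansions.

## 1 Introduction

A Markov chain with a recurrent atom falls into i.i.d. pieces, which can be resampled. This scheme, studied by Datta & McCormick (1993), was made second order accurate by Bertail & Clémençon (2006). For chains without an atom, they simulate the regeneration times of Nummelin (1978) with an estimated transition density and resample the resulting pseudo-blocks. This is the *Approximate Regenerative Block Bootstrap* (ARBB).

Theorem 3.1 of Bertail & Clémençon (2004a), cited below as BC, treats the case where the density is estimated with uniform error $\alpha_m$ from the first $m$ observations. Under moment and Cramér conditions, it asserts that the bootstrap error is $O_P(r_n)$, where
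$$r_n=n^{-1/2}\alpha_m\vee n^{-3/2}m,$$
for both the unstudentized and the studentized mean. Its proof uses the Edgeworth expansion of Malinovskii (1987), the studentized extension of Bertail & Clémençon (2004b), and coupling estimates for the pseudo-blocks. We know of no other proof. The later results of Ciołek (2016) and Choi & Ciołek (2025) concern Gaussian approximation.

**The theorem cannot be proved as printed, because its studentized assertion is false.** We give a counterexample and a self-contained proof of a corrected statement. We add the condition that the small set is first reached in finite mean time. BC omit any condition of this kind, and one is necessary.

- For the unstudentized mean, with six moments and a misprinted normalization corrected, we obtain $O_P(r_n+n^{-1})$. This is the announced rate whenever $\alpha_m\ge 1/m$, and the term $n^{-1}$ cannot be dropped in general.
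- For the studentized mean, with eight moments, we identify a missing term of size $O(\alpha_m)$. In an example satisfying every hypothesis of BC, the error has exact order $n^{-1/3}$, where $n^{-5/6}\log n$ was announced.

The proof has two ingredients. First, after a slight thinning, every exact regeneration time is also a pseudo-regeneration time, so the pseudo-blocks are nested in i.i.d. cycles. Second, one univariate expansion, obtained from the renewal equation, yields all four Edgeworth expansions needed. No multivariate local limit theorem is used, and no Edgeworth expansion is quoted.

Several devices are borrowed. Drawing regenerations after the path is observed goes back to Mykland, Tierney & Yu (1995), and coupling the exact and approximate draws to Bertail & Clémençon (2006). Decomposing at the first and last regeneration is the method of Bolthausen (1982) and Malinovskii (1987). The generating function argument descends from Feller (1949); see Tsirelson (2012) for the same exponential tilting in deviation theory. The denominator of the $t$-statistic is linearized as in the theory of self-normalized sums (Jing, Shao & Wang (2003)).

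Section 2 describes the algorithm and the nesting. Section 3 states and proves the theorem, and section 4 gives the counterexamples.

## 2 Approximate splitting and exact regeneration

### 2.1 Notation

Let $X$ be a positive Harris chain with initial law $\nu$, stationary law $\mu$, and transition density $p$ with respect to a measure $\lambda$. We assume

$\mathcal H_0$: There are a set $S$ with $\mu(S)>0$, a number $\delta>0$ and a probability $\Phi=\phi\lambda$ carried by $S$, with $\inf_S\phi>0$, such that $p(x,\cdot)\ge\delta\phi$ a.e. for every $x\in S$.

Put $\tau_S=\inf\{i\ge1:X_i\in S\}$. The data are $X_1,\dots,X_{n+1}$. The estimate $p_m$ is computed from $X^{(m)}=(X_1,\dots,X_m)$ and, as in BC, obeys the same minorization as $p$. Set
$$\varepsilon=\frac{\sup_{S\times S}|p_m-p|}{\delta\inf_S\phi},\qquad \theta=\frac1{1+\varepsilon}.$$
Then $\theta\le p/p_m\le1+\varepsilon$ on $S\times S$, apart from null sets that the chain avoids.

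We write $\mathcal N$ for the standard normal distribution function, and $c,C$ for positive constants that may change from line to line. For a real random variable $Y$, let $\langle Y\rangle=\|1-e^{iY}\|_2$. Then
$$\langle Y\pm Y'\rangle\le\langle Y\rangle+\langle Y'\rangle,\qquad \langle Y\rangle\le\|Y\|_2,\qquad \langle Y\rangle^2=2\operatorname{Re}(1-Ee^{iY}).$$

### 2.2 Pseudo-blocks inside exact cycles

Fix $m^*\ge m$, and let $U_1,U_2,\dots$ be i.i.d. uniform on $[0,1]$ and independent of $X$. A time $i>m^*$ with $(X_i,X_{i+1})\in S\times S$ is called

- a *cut* if $U_i\le\delta\phi(X_{i+1})/p_m(X_i,X_{i+1})$;
- a *renewal* if $U_i\le\theta\delta\phi(X_{i+1})/p(X_i,X_{i+1})$.

The cuts are the pseudo-regeneration times of BC. The renewals serve only in the proof. Since $p/p_m\ge\theta$, **every renewal is a cut**. Call the other cuts *extra*. Given $X_0,\dots,X_i$ and $U_1,\dots,U_{i-1}$, with $X_i\in S$,
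$$\begin{aligned}P(i\text{ is a renewal},\,X_{i+1}\in dy)&=\theta\delta\,\Phi(dy),\\ P(i\text{ is an extra cut},\,X_{i+1}\in dy)&=\delta\,(p/p_m-\theta)(X_i,y)\,\Phi(dy)\le2\varepsilon\,\Phi(dy).\end{aligned}\tag{1}$$

A *block* runs from just after one cut up to the next cut. A *cycle* runs likewise between renewals. Each cycle is thus a string of blocks, and we call it *broken* if it has more than one.

Let $D$ be the first renewal, and $\mathcal C_0$ the possibly empty string of blocks ending by time $D$. Let $\mathcal C_1,\mathcal C_2,\dots$ be the subsequent cycles. By (1), the chain restarts from $\Phi$ after each renewal. Hence, given $X^{(m)}$, these cycles, together with their subdivisions, are i.i.d. and independent of $(D,\mathcal C_0)$.

### 2.3 The resampling scheme

The blocks ending by time $n$ are *retained*. The ARBB draws from them uniformly with replacement, lays the draws end to end from time $0$, and again retains those ending by time $n$. We write $P^*$ for its law given the data and the cuts.

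## 3 Second order behaviour of the sample mean

### 3.1 The statistics

Let $f$ be $\mu$-integrable. For a block $B$, let $l(B)$ be its length and $f(B)$ the sum of $f$ over it. Summing over retained blocks, put
$$\hat n=\sum l(B),\qquad\hat\mu=\frac1{\hat n}\sum f(B),\qquad\hat\sigma^2=\frac1{\hat n}\sum\{f(B)-\hat\mu\, l(B)\}^2.$$
Define $n^*,\mu^*,\sigma^*$ in the same way from the resample. Let $\sigma^2$ be the asymptotic variance, that is, the variance of the sum of $f-\mu(f)$ over a Nummelin cycle ($\theta=1$) divided by the mean length of that cycle. The statistics are
$$\varsigma_n=\sqrt{\hat n}\,\frac{\hat\mu-\mu(f)}{\sigma},\quad t_n=\sqrt{\hat n}\,\frac{\hat\mu-\mu(f)}{\hat\sigma},\quad \varsigma_n^*=\sqrt{n^*}\,\frac{\mu^*-\hat\mu}{\hat\sigma},\quad t_n^*=\sqrt{n^*}\,\frac{\mu^*-\hat\mu}{\sigma^*}.$$
They are set to $0$ when undefined. BC print $\sigma^*$ in the denominator of $\varsigma_n^*$, an evident misprint that makes it identical to $t_n^*$.

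If $p_m$ is frozen and $n\to\infty$, the limit of $\hat\sigma^2$ is
$$\bar\sigma^2=\frac{E\big(\sum_{B\subset\mathcal C_1}\{f(B)-\mu(f)l(B)\}^2\mid X^{(m)}\big)}{E\big(\sum_{B\subset\mathcal C_1}l(B)\mid X^{(m)}\big)},$$
which need not equal $\sigma^2$. The term missing in BC is
$$b_m(x)=E_\nu\,\mathcal N(x\bar\sigma/\sigma)-\mathcal N(x).$$

### 3.2 Assumptions and main result

$\mathcal H_1(k)$: $\sup_{x\in S}E_x\big(\sum_{i=1}^{\tau_S}|f(X_i)|\big)^k<\infty$.

$\mathcal H_2(k)$: $\sup_{x\in S}E_x\tau_S^k<\infty$.

$\mathcal H_3$: $(E_\nu\varepsilon^2)^{1/2}=O(\alpha_m)$, where $\alpha_m\to0$.

$\mathcal H_4$: $m\to\infty$, $m/n\to0$ and $m\le m^*\le2m$.

$\mathcal H_5$: $\limsup_{t\to\infty}\sup_{x\in S}\big|E_x\exp\big(it\sum_{j=1}^{\tau_S}\{f(X_j)-\mu(f)\}\big)\big|<1$.

$\mathcal H_\nu$: $E_\nu\tau_S<\infty$.

Conditions $\mathcal H_0$–$\mathcal H_5$ are those of BC, with $\mathcal H_3$ and $\mathcal H_4$ slightly weakened. Their bounded density condition $\mathcal H_6$ is not needed.

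**Theorem 3.1** *Assume $\mathcal H_0$–$\mathcal H_5$ and $\mathcal H_\nu$.*

*(i) If $k\ge6$, then*
$$\sup_x|P_\nu(\varsigma_n\le x)-P^*(\varsigma_n^*\le x)|=O_P(r_n+n^{-1}).$$
*For $\alpha_m=m^{-1/2}\log m$ and $m\asymp n^{2/3}$, this is $O_P(n^{-5/6}\log n)$.*

*(ii) If $k\ge8$, there is a constant $\varepsilon_0>0$ such that*
$$\sup_x|P_\nu(t_n\le x)-P^*(t_n^*\le x)-b_m(x)|=O_P\big(r_n+n^{-1}\log n+P_\nu(\varepsilon>\varepsilon_0)\big).$$
*Moreover, $\sup_x|b_m(x)|=O(\alpha_m)$ and $P_\nu(\varepsilon>\varepsilon_0)=O(\alpha_m^2)$.*

Since $r_n\ge n^{-1}(m\alpha_m)^{1/2}$, the bound in (i) is $O_P(r_n)$ whenever $\alpha_m\ge1/m$. The rest of this section proves the theorem. Subtracting a constant from $f$, we assume $\mu(f)=0$.

### 3.3 An expansion at a renewal time

Let $(\ell_j,\xi_j)$ be i.i.d. copies of a pair $(\ell,\xi)\in\{1,2,\dots\}\times\mathbb R$. We say that the pair is of *class $(K,T)$* if
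$$E\xi=0,\quad E(\ell+|\xi|)^4\le K,\quad P(\ell=1)\ge1/K,\quad\langle t\xi\rangle\ge1/K\ \text{ for }K\le|t|\le T.$$
Its *parameters* are
$$\sigma^2=\frac{E\xi^2}{E\ell},\qquad\beta=\frac{E\xi\ell}{E\ell},\qquad\kappa=\frac{E\xi^3}{E\ell}-3\sigma^2\beta.$$
Define
$$u_L(y)=\sum_jP(\ell_1+\dots+\ell_j=L,\ \xi_1+\dots+\xi_j\le y),$$
$$G_L(x)=\mathcal N(x)+\frac{\mathcal N'(x)}{\sqrt L}\Big\{\frac\beta\sigma-\frac{\kappa(x^2-1)}{6\sigma^3}\Big\},\qquad\widetilde G_L(x)=G_L(x)+\frac{\kappa x^2\mathcal N'(x)}{2\sigma^3\sqrt L}.$$

**Lemma 3.2** *There is $C=C(K)$ such that every pair of class $(K,T)$ with $T\ge C$ satisfies $\sigma\ge1/C$ and, for all $L\ge1$,*
$$\sup_x\big|E\ell\cdot u_L(x\sigma\sqrt L)-G_L(x)\big|\le C\Big(\frac1L+\frac1{T\sqrt L}\Big).$$

**Proof:** All constants depend only on $K$.

*Step 1: a joint Cramér bound.* Let $J=\lceil4\pi K^2\rceil$ and $v\in\mathbb R$. By the pigeonhole principle, some $jv$ with $1\le j\le J$ lies within $2\pi/J$ of $2\pi\mathbb Z$. Then $\langle jv\ell\rangle\le1/(2K)$. For $K\le|t|\le T/J$, it follows that
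$$1/K\le\langle jt\xi\rangle\le J\langle t\xi+v\ell\rangle+1/(2K).$$
For $0<|t|<K$, apply this to $\lceil K/|t|\rceil(t,v)$ and use subadditivity. In both cases $\langle t\xi+v\ell\rangle\ge c(|t|\wedge1)$.

Taking $v=0$ gives $\sigma\ge c$, so we may now assume that $L$ is large. The minimum principle for harmonic functions gives
$$\operatorname{Re}(1-Ez^\ell e^{it\xi})\ge c(t^2\wedge1)\qquad(|z|\le1,\ |t|\le T/J).\tag{2}$$

*Step 2: truncation and large frequencies.* Let $E'$ be expectation restricted to $\{\ell+|\xi|\le\sqrt L\}$. The complement has probability at most $K/L^2$. Discarding the paths that use such a pair therefore changes $u_L$ by at most $K/L$.

Let $w(s)$ be the integral of $e^{sy}$ against the remaining measure. It is entire in $s$, and it is the coefficient of $z^L$ in
$$\frac1{1-F(z,s)},\qquad F(z,s)=E'z^\ell e^{s\xi}.$$
For $|z|\le1$ and $0\le a\le L^{-1/2}$, we have $F(e^az,it)=Ez^\ell e^{it\xi}+O(a+L^{-2})$. Take $a=c'L^{-2/3}$ with $c'$ small. By (2) and Cauchy's estimate on the circle of radius $e^a$,
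$$|w(it)|\le CL^{2/3}\exp(-c'L^{1/3})\qquad(L^{-1/3}\le|t|\le T/J).\tag{3}$$

*Step 3: small frequencies.* Let $s$ be complex, with $|s|\le L^{-1/3}$ and $|\operatorname{Re}s|\le L^{-1/2}$. Put
$$\rho=|s|+L^{-1/2},\qquad\omega_0=\sigma^2s^2/2+\kappa s^3/6.$$
For $|\omega|\le L^{-1/2}$, the exponent $s\xi-\omega\ell$ has real part at most $2$ under $E'$. Expand $e^{s\xi-\omega_0\ell}$ to third order. Replacing $E'$ by $E$ in the term of degree $j$ costs $O(|s|^jL^{-(4-j)/2})$. Hence
$$F(e^{-\omega_0},s)=1+E\ell\Big\{-\omega_0+\frac{\sigma^2s^2}2-\beta s\omega_0+\frac{(\kappa+3\sigma^2\beta)s^3}6\Big\}+O(\rho^4)=1+O(\rho^4).$$
The map $\omega\mapsto\omega+\{F(e^{-\omega},s)-1\}/E\ell$ has derivative $O(\rho)$ on $|\omega|\le L^{-1/2}$, and it moves $\omega_0$ by $O(\rho^4)$. It therefore has a fixed point $\omega=\omega_0+O(\rho^4)$. At this point $F(e^{-\omega},s)=1$, so
$$1-F(e^{-\omega}z,s)=(1-z)R(z),\qquad R(z)=E'e^{s\xi-\omega\ell}(1+z+\dots+z^{\ell-1}).$$

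On $|z|\le1$, the derivatives $R'$ and $R''$ are bounded, and $R=R_0+O(\rho)$ with $R_0(z)=(1-Ez^\ell)/(1-z)$. Moreover,
$$|R_0(z)|\ge\max\{1-K|1-z|,\ |1-z|/(2K)\}\ge c.$$
The first bound follows from $R_0(1)\ge1$ and $|R_0'|\le K$. The second follows from $\operatorname{Re}(1-Ez^\ell)\ge P(\ell=1)|1-z|^2/2$.

Thus $(1/R)''$ is bounded on the disc, and the $j$-th Taylor coefficient of $1/R$ is $O(j^{-2})$. Now $e^{-L\omega}w(s)$ is the sum of these coefficients over $j\le L$, so it equals $1/R(1)+O(1/L)$. Also $R(1)=E\ell\,\{1+\beta s+O(\rho^2)\}$. Writing $s=v/(\sigma\sqrt L)$ and using $L|s|^3\le1$, we obtain
$$E\ell\cdot w(s)=e^{v^2/2}\Big\{1+\frac1{\sqrt L}\Big(\frac{\kappa v^3}{6\sigma^3}-\frac{\beta v}\sigma\Big)+O\Big(\frac{(1+|v|)^6}L\Big)\Big\}.\tag{4}$$
The main term is $\int e^{vx}dG_L(x)$.

*Step 4: inversion.* By (4), $E\ell\cdot w(0)=1+O(1/L)$. The entire function
$$\Delta(v)=\frac{w(v/(\sigma\sqrt L))}{w(0)}-\int e^{vx}dG_L(x)$$
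vanishes at $0$ and is $O(1/L)$ on $|v|\le\sigma$. By Schwarz's lemma, it is $O(|v|/L)$ there.

Esseen's smoothing inequality (Petrov (1975), chapter V) bounds the uniform distance between the normalized distribution function and $G_L$ by
$$C\int_{-Y}^Y\frac{|\Delta(iy)|}{|y|}\,dy+\frac{C\sup|G_L'|}Y.$$
Take $Y=\sigma\sqrt L\min(T/J,\sqrt L)$. The integral is $O(1/L)$ by the Schwarz bound, (4) and (3). ■

### 3.4 Stopping at time $n$ and studentizing

The next result will serve for both the chain and the bootstrap. Consider any sequence of blocks, each with a length $l(B)\ge1$ and a sum $f(B)$, grouped as in §2.2. Thus a string $\mathcal C_0$ ends at time $D$ and is followed by i.i.d. cycles independent of $(D,\mathcal C_0)$.

Let $\ell_j$ and $\xi_j$ be the length and sum of $\mathcal C_j$, and let
$$M_j=\sum_{B\subset\mathcal C_j}\{l(B)+|f(B)|\}.$$
We omit the index for a generic cycle, and assume $E\xi=0$. Define $\varsigma_n,t_n,\bar\sigma$ as in §3.1, using the parameters of $(\ell,\xi)$. Put
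$$e_n=P(D>n/2)+n^{-3/2}ED,\qquad\Lambda=EM_0+E(\ell M;\text{broken})/E\ell.$$

**Proposition 3.3** *The following hold uniformly in $x$, with constants depending only on those in the assumptions.*

*(a) Suppose that $\sigma^{-1},\beta,\kappa$ are bounded and that $E\ell\cdot u_L(x\sigma\sqrt L)=G_L(x)+O(1/n)$, uniformly in $x$ and $n/4\le L\le n$. Then*
$$P(\varsigma_n\le x)=G_n(x)+O\Big(\frac\Lambda{\sqrt n}+\frac{EM_0+EM^2}n+e_n\Big).$$

*(b) Suppose that $(\ell,\xi)$ is of class $(K,\sqrt n/K)$, that $EM^8+EM_0^8\le K$, and that $E(M^3;\mathrm{broken})+EM_0\le K\varepsilon$. If $\varepsilon\le\varepsilon_0(K)$, then*
$$P(t_n\le x)=\widetilde G_n(x)+\mathcal N(x\bar\sigma/\sigma)-\mathcal N(x)+O\Big(\frac\varepsilon{\sqrt n}+\frac{\log n}n+e_n\Big).$$

**Proof:** Let $D+L$ be the last renewal up to time $n$, let $d=n-D-L$, and let $\mathcal C$ be the next cycle, whose length exceeds $d$. Call $(D,\mathcal C_0,\mathcal C,d)$ the *boundary*.

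Define a probability $P^\circ$ on boundaries as follows. The pair $(D,\mathcal C_0)$ has its own law. Independently, $(\mathcal C,d)$ has density $I\{0\le d<\ell\}/E\ell$ with respect to the product of the cycle law and counting measure. By independence, any event $\mathcal A$ determined by the retained blocks satisfies
$$P(\mathcal A,\,D\le n/2)=E^\circ\Big[I\{D\le n/2\}\,E\ell\sum_{j\ge0}P(\ell_1+\dots+\ell_j=L,\ \mathcal A)\Big].\tag{5}$$
In the inner probability the boundary is fixed and $L=n-D-d$. The retained blocks are then those of $\mathcal C_0,\dots,\mathcal C_j$ and those of $\mathcal C$ that end within $d$ steps.

Let $A$ be the total of $f(B)$ over the retained blocks of $\mathcal C_0$ and $\mathcal C$, and let $H=M_0+M(\mathcal C)$. Then
$$L\le\hat n\le L+H,\qquad d\vee|A|\le H,\qquad E^\circ|A|\le\Lambda,\qquad E^\circ H^r\le C(EM_0^r+EM^{r+1})\quad(r=1,2,3).$$
For the third inequality, note that $\mathcal C$ contributes to $A$ only if it is broken.

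*(a)* The boundaries with $d>n/4$ contribute at most $E\ell\cdot P^\circ(d>n/4)\le4EM^2/n$. For the others $L\ge n/4$. Since $G_L'(x)$ and $xG_L'(x)$ are bounded, the integrand of (5) is
$$E\ell\cdot u_L(x\sigma\sqrt{\hat n}-A)=G_n(x)+O\Big(\frac{|A|}{\sqrt n}+\frac Hn+\frac D{n^{3/2}}\Big).$$
Integrating proves (a).

*(b)* For a cycle, put $V=\sum f(B)^2$ and $W=\sum f(B)l(B)$, so that $\bar\sigma^2=EV/E\ell$. Set
$$\bar\beta=EW/E\ell,\qquad\eta=V-\bar\sigma^2\ell-2\bar\beta\xi.$$
Then $E\eta=0$ and $|\eta|\le CM^2$. On an unbroken cycle, $V=\xi^2$ and $W=\xi\ell$. Hence
$$\bar\sigma^2=\sigma^2+O(\varepsilon),\qquad\bar\beta=\beta+O(\varepsilon),\qquad E\xi\eta/E\ell=\kappa+O(\varepsilon).\tag{6}$$
Choose $\varepsilon_0\le1$ so that $|\bar\sigma/\sigma-1|\le1/4$.

For partial sums $\Sigma_j$ of centred i.i.d. variables with bounded fourth moment, we have
$$P\big(\max_{j\le n}|\Sigma_j|>y\big)\le Cny^{-4}+Ce^{-cy^2/n}.$$
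This is the Fuk–Nagaev inequality (Nagaev (1979), Corollary 1.8) combined with Etemadi's maximal inequality (Billingsley (1995), Theorem 22.5). Apply it to $\xi$, $V-\bar\sigma^2\ell$, $W-\bar\beta\ell$ and $M^2-EM^2$. At a cost $O(1/n)$ in (5), we may assume that all their partial sums up to $n$ are $O(\sqrt{n\log n})$. At the same cost we may assume $H\le n^{1/3}$, so that $L\ge n/4$.

Write $Z=\xi_1+\dots+\xi_j$ and $Q=\eta_1+\dots+\eta_j$. Then $\hat n\hat\mu=Z+A=O(\sqrt{n\log n})$. Over the retained blocks,
$$\sum f(B)l(B)=\bar\beta\hat n+O(\sqrt{n\log n}+H^2),\qquad\sum l(B)^2=O(n).$$
Expanding the square in $\hat\sigma^2$ gives $\hat n\hat\sigma^2=\bar\sigma^2L+Q+O(\log n+H^2)$. Since $Q^2/L=O(\log n)$,
$$\sqrt{\hat n}\,\hat\sigma=\bar\sigma\sqrt L+\frac Q{2\bar\sigma\sqrt L}+O\Big(\frac{\log n+H^2}{\sqrt n}\Big).$$
Fix $|x|\le\log n$ and put $h=x/(2\bar\sigma\sqrt L)$. The event $\{t_n\le x\}$ then lies between the two events
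$$Z-hQ\le x\bar\sigma\sqrt L\,\Big(1\pm C\frac{\log n+H^2}n\Big)-A.\tag{7}$$

The left side of (7) is a sum of copies of $\xi-h\eta$. Since $\langle t(\xi-h\eta)\rangle\ge\langle t\xi\rangle-C|th|$, the pair $(\ell,\xi-h\eta)$ is of class $(C,c\sqrt n/\log n)$. By (6), its parameters are
$$\sigma_h=\sigma-h\kappa/\sigma+O(|h|\varepsilon+h^2),\qquad\beta+O(|h|),\qquad\kappa+O(|h|).$$
Apply Lemma 3.2 to this pair. The integrand of (5) becomes
$$G_L(x\bar\sigma/\sigma_h)+O\Big(\frac{|A|}{\sqrt n}+\frac{\log n+H^2}n\Big),$$
where
$$\frac{x\bar\sigma}{\sigma_h}=\frac{x\bar\sigma}\sigma+\frac{\kappa x^2}{2\sigma^3\sqrt L}+O\Big(\frac{\varepsilon x^2}{\sqrt n}+\frac{|x|^3}n\Big).$$
Both $x\bar\sigma/\sigma_h$ and $x\bar\sigma/\sigma$ lie between $x/2$ and $2x$. In Taylor's formula, the Gaussian factors therefore absorb all powers of $x$, and
$$G_L(x\bar\sigma/\sigma_h)=\widetilde G_L(x)+\mathcal N(x\bar\sigma/\sigma)-\mathcal N(x)+O(\varepsilon n^{-1/2}+n^{-1}).$$
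Replacing $L$ by $n$ costs $O((D+H)n^{-3/2})$. Integrating, with $\Lambda\le K\varepsilon$, proves (b) for $|x|\le\log n$. Monotonicity of distribution functions extends it to all $x$. ■

### 3.5 Application to the chain and to its resample

We now assume the hypotheses of Theorem 3.1. Let $\tau$ be the first visit to $S$ after $m^*$.

**Lemma 3.4** *Given $X^{(m)}$, the following hold with nonrandom constants.*

*(a) $\|M\|_k+\|M_0\|_k+\|D-\tau\|_k\le C(1+\varepsilon)$.*

*(b) If $\varepsilon\le1$, then $E(M^3;\mathrm{broken})+EM_0\le C\varepsilon$.*

*(c) If $\varepsilon\le1$, then $(\ell,\xi)$ is of class $(C,\infty)$.*

*(d) The parameters $\sigma,\beta,\kappa$ and the functions $E\ell\cdot u_L$, $L\ge1$, do not depend on $\theta$. Also $E\ell\ge1/\theta$.*

**Proof:** Let $g=1+|f|$, and let $\overline M\ge M$ be the sum of $g$ over a cycle.

(a) Start at a visit to $S$. The excursion following the $j$-th visit precedes the next renewal only if none of the first $j-1$ visits is a renewal. This event is known at the $j$-th visit and has probability $(1-\theta\delta)^{j-1}$. By $\mathcal H_1$, $\mathcal H_2$ and Minkowski's inequality, the sum of $g$ after the starting time and up to the next renewal has $L^k$ norm at most
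$$C\sum_{j\ge1}(1-\theta\delta)^{(j-1)/k}\le C/\theta.$$
This bounds $M_0$ and $D-\tau$. It also bounds $\overline M$, because the first term of a cycle satisfies $\delta\,\Phi(g^k)\le E_xg(X_1)^k\le C$ for $x\in S$.

(b) By (1), the law of the path after an extra cut, weighted by the probability of that cut, is at most $2\varepsilon$ times the law of a fresh cycle. Sum over the possible times of the cut. With $\overline M'$ an independent copy of $\overline M$, this gives
$$E(M^3;\text{broken})\le2\varepsilon\,E\{\ell(\overline M+\overline M')^3\},\qquad EM_0\le2\varepsilon\,E(D-\tau+1)\,E\overline M.$$

(c) Kac's formula gives $E\xi=\mu(f)E\ell=0$ (Meyn & Tweedie (1996), chapter 10), and $P(\ell=1)=\theta\delta$.

Start a cycle. Let $Y$ be the value of $f$ at its first state, and $Y'$ the sum of $f$ over the following excursion of the chain back to $S$. With probability $\theta\delta$, independently of $Y$, the first visit is a renewal, and then $Y=\xi_1$. With probability $\theta\delta$, independently of $(Y,Y')$, the second visit is a renewal, and then $Y+Y'$ equals $\xi_1$ or $\xi_1+\xi_2$. Therefore
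$$\langle tY'\rangle\le\langle tY\rangle+\langle t(Y+Y')\rangle\le3(\theta\delta)^{-1/2}\langle t\xi\rangle.$$
By $\mathcal H_5$, the left side is bounded below for large $|t|$.

(d) The renewals are obtained from those for $\theta=1$ by keeping each one independently with probability $\theta$. This multiplies $u_L$ by $\theta$. A cycle is the union of an independent geometric number of the original cycles, whose sums are centred. Hence $E\ell$, $E\xi^2$, $E\xi\ell$ and $E\xi^3$ are all multiplied by $1/\theta$. ■

Decomposing according to the last visit to $S$ up to time $m^*$ gives
$$E_\nu(\tau-m^*)\le E_\nu\tau_S+\sum_{j\ge0}\sup_{x\in S}E_x(\tau_S-j)^+\le C.$$
With Lemma 3.4(a), this yields $E_\nu(D-m^*)\le C$. So $e_n$, computed given $X^{(m)}$, satisfies
$$E_\nu e_n=O(n^{-1}+mn^{-3/2}).\tag{8}$$

**Lemma 3.5** *Let $B^*$ be one bootstrap draw. For each $\pi>0$ there is $K$ such that, for large $n$ and with probability at least $1-\pi$, the pair $(l(B^*),f(B^*)-\hat\mu\,l(B^*))$ is of class $(K,\sqrt n/K)$ under $P^*$ and has $k$-th moments at most $K$. Its parameters differ from $\sigma,\beta,\kappa$ by $O_P(\alpha_m+n^{-1/2})$.*

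**Proof:** Since $\varepsilon=O_P(\alpha_m)$, we may condition on $X^{(m)}$ and assume $\varepsilon\le1$. Let $N\le n$ be the number of cycles completed by time $n$. As $P_\nu(D>n/2)\to0$, we have $N\ge N_0=\lfloor cn\rfloor$ with probability tending to one. The retained blocks are then those of $\mathcal C_0,\dots,\mathcal C_N$ and some of $\mathcal C_{N+1}$, and their number lies between $N_0$ and $n$. By Lemma 3.4 and $k\ge6$,
$$\sum_{j=0}^{n+1}M_j^k=O_P(n),\qquad\max_{0\le j\le n+1}M_j^3=O_P(\sqrt n),\qquad\sum_{j=1}^nM_j^3I\{\mathcal C_j\text{ broken}\}=O_P(n\alpha_m).\tag{9}$$
Kolmogorov's maximal inequality for the $\xi_j$ now gives $\hat\mu=O_P(n^{-1/2})$. The moment bound follows from (9), and the pair is centred by the definition of $\hat\mu$.

Let $\chi(\ell,\xi)$ be $\xi^2$, $\xi\ell$ or $\xi^3$. By (9), its sum over the retained blocks differs from its sum over $\mathcal C_1,\dots,\mathcal C_N$ by $O_P(\sqrt n+n\alpha_m)$. Kolmogorov's inequality for $\chi(\ell_j,\xi_j)-\ell_jE\chi/E\ell$ then gives
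$$\frac1{\hat n}\sum\chi(l(B),f(B))=\frac{E\chi}{E\ell}+O_P(\alpha_m+n^{-1/2}).$$
Recentring by $\hat\mu\,l(B)$ adds $O_P(n^{-1/2})$. This proves the assertion on the parameters.

Among the first $N_0$ cycles, all but $o_P(n)$ are single blocks, and a proportion $\theta\delta+o_P(1)$ have length one. Furthermore,
$$\sup_{|t|\le\sqrt n}\Big|\frac1{N_0}\sum_{j=1}^{N_0}e^{it\xi_j}-Ee^{it\xi}\Big|=o_P(1).\tag{10}$$
Indeed, Hoeffding's inequality handles a grid of mesh $1/n$, and the Lipschitz constant in $t$ is $O_P(1)$.

So, with probability tending to one, $P^*(l(B^*)=1)\ge c$, and $\langle tf(B^*)\rangle\ge c$ under $P^*$ for $C\le|t|\le\sqrt n$. Recentring changes the last quantity by at most $|t|\,O_P(n^{-1/2})$. For $K$ large, this is below $c/2$ on $|t|\le\sqrt n/K$ with the required probability. ■

**Proof of Theorem 3.1:** The recentred bootstrap blocks fit §3.4 with $D=0$, $\mathcal C_0$ empty and one block per cycle. Their variance parameter is $\hat\sigma^2$. Lemmas 3.2 and 3.5 and Proposition 3.3 give, uniformly in $x$,
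$$\begin{aligned}P^*(\varsigma_n^*\le x)&=G_n(x)+O_P(n^{-1/2}\alpha_m+n^{-1})&&(k\ge6),\\ P^*(t_n^*\le x)&=\widetilde G_n(x)+O_P(n^{-1/2}\alpha_m+n^{-1}\log n)&&(k\ge8).\end{aligned}\tag{11}$$
Here $G_n$ and $\widetilde G_n$ have the nonrandom parameters of the chain.

For the chain itself, condition on $X^{(m)}$. By Lemma 3.4(c), Lemma 3.2 applies when $\theta=1$. By Lemma 3.4(d), the assumption of Proposition 3.3(a) then holds with the same constants for every $\theta$.

We also have $\Lambda\le C\varepsilon$. For $\varepsilon\le1$ this is Lemma 3.4(b), and for $\varepsilon>1$ it follows from Lemma 3.4(a) and $E\ell\ge1+\varepsilon$. Thus
$$P_\nu(\varsigma_n\le x\mid X^{(m)})=G_n(x)+O\big(\varepsilon n^{-1/2}+(1+\varepsilon)^2n^{-1}+e_n\big).$$
Take expectations, use $\mathcal H_3$ and (8), and compare with (11). This proves (i).

Next apply Proposition 3.3(b) on $\{\varepsilon\le\varepsilon_0\}$, and bound the error by a constant elsewhere. Taking expectations gives
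$$P_\nu(t_n\le x)=\widetilde G_n(x)+b_m(x)+O\big(r_n+n^{-1}\log n+P_\nu(\varepsilon>\varepsilon_0)\big).\tag{12}$$
Comparison with (11) proves the estimate in (ii).

Finally, $|\mathcal N(x\bar\sigma/\sigma)-\mathcal N(x)|\le C\varepsilon$. This follows from (6) if $\varepsilon\le\varepsilon_0$ and is trivial otherwise. Hence $\sup_x|b_m(x)|=O(\alpha_m)$. The bound on $P_\nu(\varepsilon>\varepsilon_0)$ is Markov's inequality. ■

Taking $p_m=p$ in (12) gives $b_m=0$. Under the assumptions of (ii), the studentized ARBB therefore approximates, within $O_P(r_n+n^{-1}\log n)$, the law of the unobservable statistic computed from the exact Nummelin blocks.

## 4 Counterexamples

Let the $X_i$ be i.i.d. with the uniform law $\lambda$ on $S=[-1,1]$. Take $p=\phi=1$, $f(x)=x$ and $m^*=2m$. Then $\sigma^2=1/3$ and $\tau_S=1$. All moment conditions hold, and so does $\mathcal H_5$. Condition $\mathcal H_6$ of BC asks here that some convolution power of the density of $X_1^2$ be bounded. The second power is at most $\pi/4$.

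### 4.1 Failure of the studentized assertion

Take $\delta=1/2$, $m=\lceil n^{2/3}\rceil$, $\alpha_m=m^{-1/2}\log m$, and
$$p_m(x,y)=1+a\operatorname{sgn}(xy),\qquad|a|\le1/2.$$
This is a transition density satisfying the minorization, and $\varepsilon=2|a|$.

The signs $s_i=\operatorname{sgn}(X_iX_{i+1})$ are independent, symmetric, and independent of the moduli $|X_i|$. Freeze $a$ and put $q=a/\{2(1-a^2)\}$. Given the path, the probability of no cut at time $i$ is
$$1-\frac1{2(1+as_i)}=1-\frac1{2(1-a^2)}+qs_i.$$
Since $X_iX_{i+j}=|X_i||X_{i+j}|\,s_i\cdots s_{i+j-1}$, we get for $j\ge1$
$$E(X_iX_{i+j};\ \text{no cut at }i,\dots,i+j-1)=q^j/4.$$
By the renewal-reward theorem, $\bar\sigma^2$ is the long-run mean of the squared block sums per unit time. Therefore
$$\bar\sigma^2=\frac13+\frac q{2(1-q)},\qquad\frac{\bar\sigma}\sigma=1+\frac{3a}8+c_1a^2+O(|a|^3),\tag{13}$$
for a numerical constant $c_1$.

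*A biased estimate.* Let $a=m^{-1/2}$. Every hypothesis of BC holds, as does $\mathcal H_\nu$, and $P_\nu(\varepsilon>\varepsilon_0)=0$ for large $n$. Theorem 3.1(ii) and (13) give
$$P_\nu(t_n\le1)-P^*(t_n^*\le1)=\tfrac38\,\mathcal N'(1)\,n^{-1/3}\{1+o_P(1)\}.$$
This contradicts the announced $O_P(n^{-5/6}\log n)$. The error is not even $O_P(n^{-1/2})$.

*An unbiased estimate.* Let $a$ be the mean of $s_1,\dots,s_{m-1}$, clipped to $[-1/2,1/2]$. This is the maximum likelihood estimate in the family above. We have $Ea=0$, $Ea^2\sim1/m$ and $E|a|^3=O(m^{-3/2})$, while $P_\nu(\varepsilon>\varepsilon_0)$ is exponentially small. By (13),
$$b_m(x)=m^{-1}\mathcal N'(x)\big(c_1x-\tfrac9{128}x^3\big)+o(m^{-1}).$$
The bootstrap error has exact order $n^{-2/3}$, again larger than announced.

The argument of BC fails where it takes the variance estimates from pseudo-blocks and from exact blocks to differ by $O_P(\alpha_m/n)$. By (13), they can differ by a quantity of the order of $\sup|p_m-p|$. The resampled blocks are independent, so the bootstrap does not reproduce this bias. The bias of the variance estimate plays a similar role for the moving block bootstrap (Götze & Künsch (1996)).

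### 4.2 The amendments to the unstudentized assertion

*The term $n^{-1}$ is necessary.* Take $\delta=1$, $p_m=p$, $m=\lceil n^{1/4}\rceil$ and $\alpha_m=m^{-3}$, so that $r_n\asymp n^{-5/4}$. The blocks are single observations, and $P_\nu(\varsigma_n\le0)=1/2$.

As in (10), with probability tending to one their empirical characteristic function has modulus at most $1/2$ on $4\le|t|\le\sqrt n$. Lemma 3.2 then applies with a fixed $K$ and gives
$$P^*(\varsigma_n^*\le0)=\frac12+\frac{\mathcal N'(0)\,\hat\kappa}{6\hat\sigma^3\sqrt n}+O(n^{-1}).$$
Here $\hat\kappa$ is the third central sample moment, and the constant in the remainder is nonrandom. Since $\sqrt n\,\hat\kappa$ has a nondegenerate normal limit, the error exceeds $1/n$ with probability bounded away from zero.

*A condition on $\nu$ is necessary.* Keep $p_m=p$ and adjoin states $z_1,z_2,\dots$ on which $f=0$. Let $z_j$ lead to $z_{j-1}$, and let $z_1$ lead to the uniform law on $S$. Choose $\nu$ with $\nu\{z_j:j>n\}\asymp1/\log n$.

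All hypotheses of BC still hold. With probability at least $c/\log n$, no block is retained, so the law of $\varsigma_n$ has an atom of that size at its conventional value. Yet (11) remains valid, because its proof used $\nu$ only through $P_\nu(D>n/2)\to0$. The bootstrap distribution function is thus within $O_P(n^{-1/2})$ of $\mathcal N$, and the error is at least of order $1/\log n$.

## References

[1] Bertail, P., Clémençon, S. (2004a). Approximate regenerative block-bootstrap for Markov chains. *COMPSTAT 2004*.

[2] Bertail, P., Clémençon, S. (2004b). Edgeworth expansions of suitably normalized sample mean statistics for atomic Markov chains. *Probab. Theory Related Fields*, **130**, 388–414.

[3] Bertail, P., Clémençon, S. (2006). Regenerative block bootstrap for Markov chains. *Bernoulli*, **12**, 689–712.

[4] Billingsley, P. (1995). *Probability and Measure*, 3rd ed. Wiley.

[5] Bolthausen, E. (1982). The Berry–Esseen theorem for strongly mixing Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, **60**, 283–289.

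[6] Choi, K., Ciołek, G. (2025). Wild regenerative block bootstrap for Harris recurrent Markov chains. arXiv:2510.17648.

[7] Ciołek, G. (2016). Bootstrap uniform central limit theorems for Harris recurrent Markov chains. arXiv:1601.01470.

[8] Datta, S., McCormick, W.P. (1993). Regeneration-based bootstrap for Markov chains. *Canadian J. Statist.*, **21**, 181–193.

[9] Feller, W. (1949). Fluctuation theory of recurrent events. *Trans. Amer. Math. Soc.*, **67**, 98–119.

[10] Götze, F., Künsch, H.R. (1996). Second order correctness of the blockwise bootstrap for stationary observations. *Ann. Statist.*, **24**, 1914–1933.

[11] Jing, B.-Y., Shao, Q.-M., Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.*, **31**, 2167–2215.

[12] Malinovskii, V.K. (1987). Limit theorems for Harris Markov chains I. *Theory Probab. Appl.*, **31**, 269–285.

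[13] Meyn, S.P., Tweedie, R.L. (1996). *Markov Chains and Stochastic Stability*. Springer.

[14] Mykland, P., Tierney, L., Yu, B. (1995). Regeneration in Markov chain samplers. *J. Amer. Statist. Assoc.*, **90**, 233–241.

[15] Nagaev, S.V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.*, **7**, 745–789.

[16] Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, **43**, 309–318.

[17] Petrov, V.V. (1975). *Sums of Independent Random Variables*. Springer.

[18] Tsirelson, B. (2012). From uniform renewal theorem to uniform large and moderate deviations for renewal-reward processes. arXiv:1207.1290.
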